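\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Note on Cross-Elasticity and the End of an Optimal Markdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal markdown of several complementary items with constant cross-elasticities and own-inventory effects between $0$ and $1$, in the interior of the parameter range where revenue is bounded. If the elasticity matrix $\Gamma$ is symmetrizable and $1+\Gamma$ is diagonally dominant, we prove that de-seasoned revenue rates converge at the deadline, and that for almost every initial inventory exactly one item is marked down in the end. Its price tends to zero, its share of the revenue rate tends to one, and all other prices tend to infinity. Without symmetry, we give three items whose revenue rates have no limit for almost every initial inventory, and we show that optimal revenue shares can approximate any replicator equation.
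\end{abstract}

\section{Introduction}

A retailer who clears a single item with constant price elasticity and constant inventory effect should keep the de-seasoned revenue rate constant, and so lower the price steadily to zero \cite{Vak}. For a bundle of items, Kushkuley and Wu \cite{KW} showed that one weighted sum of the revenue rates is conserved. By requiring each rate to be constant, they found a closed form solution in which all prices fall as powers of the remaining time. As they point out, it fits only a one-parameter family of initial inventories. This leads to the following questions.
\begin{itemize}
\item How does the conserved revenue move between items for all other initial inventories?
\item Does an optimal markdown approach the closed form solution at the deadline? Does it approach anything?
\item Is every item actually marked down?
\end{itemize}

We work with own-inventory effects in $(0,1)$ and with the strict form of the conditions necessary for bounded revenue, which make the items complements (assumption (A) below). Our main result is Theorem \ref{main}. It applies when the elasticity matrix is symmetrizable, as in \cite{KW}, and a positivity condition holds, for which $|\gamma_{ii}|\ge 1+\sum_{j\ne i}|\gamma_{ij}|$ suffices. Then
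\begin{itemize}
\item[(i)] the revenue rates converge along every optimal markdown;
\item[(ii)] unless the markdown is the closed form solution from the start, some revenue rate tends to zero;
\item[(iii)] for almost every initial inventory all rates but one tend to zero, and all prices but one eventually rise without bound.
\end{itemize}
The cross-elasticities may be arbitrarily small, although without them every price would fall to zero. Section 6 shows that asymmetric elasticities can destroy convergence altogether.

Earlier work on markdowns with inventory effect treats one item \cite{SA98,Vak} or one item in several stores \cite{SA17}, and there the inventory effect makes optimal prices decrease. To our knowledge the multi-item problem of \cite{KW} has not been analyzed along these lines away from the closed form solution. Cycles and arbitrary dynamics are known in concave models of optimal growth \cite{BN,BM}. The arbitrary dynamics of \cite{BM} are obtained by designing the objective function, whereas here only the constants of a log linear demand model are free.

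\section{Preliminaries}

There are $n\ge2$ items, described by the following vectors.
\begin{itemize}
\item Inventory $I(t)$, with a given $I(0)=I_0>0$
\item Price $p(t)>0$
\item De-seasoned rate of sales $S(t)$
\item De-seasoned revenue rate $R(t)=p(t)S(t)$
\end{itemize}
Products, quotients, powers and logarithms of vectors are taken coordinate-wise. We write $[v]$ for the diagonal matrix with diagonal $v$, $1$ for the identity matrix and $1_n$ for the vector of ones. The demand model is
\begin{equation}
\log S=\log S_0+\alpha\log I+\Gamma\log p ,
\end{equation}
where $S_0>0$ is the vector of base demands, $\alpha$ is the vector of own-inventory effects and $\Gamma=(\gamma_{ij})$ is an invertible matrix. A positive seasonality common to all items is removed by using cumulative seasonality as time. The markdown problem of \cite{KW} then reads
\begin{equation}\label{problem}
\text{maximize }\int_0^1\ip{p}{S}\,dt\quad\text{subject to}\quad \frac{dI}{dt}=-S,\quad I(0)=I_0,\quad I(1)=0 .
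\end{equation}
As in \cite{KW}, there are no stock outs: $I(t)>0$ for $t<1$. An \emph{optimal markdown} is a global maximizer among measurable price paths, and paths that agree almost everywhere are identified. Prices are not required to be monotone or bounded.

We put $\tau=1-t$ and $s=-\log\tau$. A prime denotes $d/ds$, so the deadline is at $s=\infty$. If $R$ has a limit at the deadline, the items whose limit is positive are called \emph{survivors}.

\section{Cross-elasticity and inventory effects}
\subsection{Definitions}

Put
\begin{equation}
B=1+\Gamma^{-1},\qquad h=1_n-B1_n,\qquad \beta=\frac{\alpha}{1_n-\alpha},\qquad M=B+[\beta].
\end{equation}
Throughout the paper we assume
\begin{itemize}
\item[(A)] $0<\alpha_i<1$, $B_{ij}>0$ and $h_i>0$ for all $i,j$.
\end{itemize}
Introduce new variables $x_i=I_i^{1-\alpha_i}/((1-\alpha_i)S_{0i})$ and $\log D=\Gamma\log p$, and write $x^0=x(0)$. Then
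\begin{equation}\label{RxD}
\frac{dx}{dt}=-D,\qquad R_i=k_i\,x_i^{\beta_i}\prod_jD_j^{B_{ij}},\qquad k_i=S_{0i}\bigl((1-\alpha_i)S_{0i}\bigr)^{\beta_i}.
\end{equation}
Thus a policy is a positive function $D$ with $\int_0^1D\,dt=x^0$.

\begin{remark}
The inequalities $B\ge0$ and $h\ge0$ are necessary for the revenue to be bounded. If $B_{ij}<0$, let $D_j\to0$ on half of the season. If $h_i<0$, use up half of $x^0$ in a time $\ell\to0$, which earns at least a constant times $\ell^{h_i}$. Under (A) all entries of $\Gamma=-(1+B+B^2+\cdots)$ are negative, so the items are complements. The numerical example of \cite{KW} has positive cross-elasticities and $B_{12}<0$, so its revenue is unbounded.
\end{remark}

Some statements, though not the main theorem, use the concavity condition
\begin{itemize}
\item[(C)] $\beta_i<h_i$ for all $i$.
\end{itemize}
It says that the exponents in each monomial (\ref{RxD}) sum to less than one, so that $\sum_iR_i$ is strictly concave in $(x,D)>0$.

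\subsection{Symmetric elasticity}

Following \cite{KW}, suppose that $[\delta]\Gamma$ is symmetric for some vector $\delta>0$. We call such a $\Gamma$ \emph{symmetrizable}. The matrix $[\delta]M$ is then symmetric as well. The hypothesis of the main theorem is
\begin{itemize}
\item[(S)] for some $\delta>0$ the matrix $N=[\delta]M$ is nonsingular and completely positive, that is, $N=\sum_lv_lv_l^T$ for finitely many vectors $v_l\ge0$.
\end{itemize}

\begin{lemma}\label{suff}
Let $\Gamma$ be symmetrizable. Then (S) holds for every $\alpha\in(0,1)^n$ in each of the following cases.
\begin{itemize}
\item[(i)] $|\gamma_{ii}|\ge1+\sum_{j\ne i}|\gamma_{ij}|$ for all $i$.
\item[(ii)] $n\le4$ and all eigenvalues of $\Gamma$ are at most $-1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The positive matrix $A=-1-\Gamma$ satisfies $A=B+AB$. Put $d_i=B_{ii}-\sum_{j\ne i}B_{ij}$. In row $i$ of this identity subtract the off-diagonal entries from the diagonal one. Since $B_{li}-\sum_{j\ne i}B_{lj}\le-d_l$ for $l\neq i$, we get
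\[
0\le A_{ii}-\sum_{l\ne i}A_{il}\le(1+A_{ii})d_i-\sum_{l\ne i}A_{il}d_l .
\]
Choosing $i$ with the smallest $d_i$ shows that $d\ge0$. With $e_i$ the standard basis, we have (cf.\ \cite{Kay})
\[
N=\sum_{i<j}N_{ij}(e_i+e_j)(e_i+e_j)^T+[\delta(d+\beta)],
\]
which is completely positive and positive definite.

(ii) The eigenvalues of $B$ are nonnegative. Hence $[\delta]B$ is positive semidefinite and $N$ is positive definite. A positive semidefinite matrix of order at most four with nonnegative entries is completely positive \cite{MM}.
\end{proof}

Both conditions are matrix versions of the usual assumption $\gamma\le-1$ for an elastic item.

\section{First Order Conditions}

We first show that the maximum is attained. Enlarge the class of policies to all $D\ge0$ with $\int_0^1D\,dt\le x^0$. Let $r=1/\max_i(1-h_i)>1$. The functions $y=D^{1/r}$ are bounded in $L^r$, and $f_i(y)=\prod_jy_j^{rB_{ij}}$ is concave and at most $1+\sum_jy_j$. So the revenue is bounded. Along a suitable maximizing sequence, $y^{(\nu)}\to y$ weakly in $L^r$ and, by Helly's theorem, $x^{(\nu)}\to\bar x$ pointwise. Weak lower semicontinuity of the norm gives $0\le\bar x(t)\le x^0-\int_0^ty^r$. By H\"older's inequality and bounded convergence, replacing $x^{(\nu)}$ by $\bar x$ does not change the limit of the revenues. The functional $\int\sum_ik_i\bar x_i^{\beta_i}f_i(y)\,dt$ is concave and continuous in $y\ge0$, hence weakly upper semicontinuous. Therefore $D=y^r$ is a maximizer.

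Let $D$ be any maximizer. If the whole vector $x(\ell)$ vanished for some $\ell<1$, the policy $\ell D(\ell t)$ would multiply the revenue of each item $i$ by $\ell^{-h_i}>1$. So $x(t)\ne0$ for $t<1$. Let $E$ be the set of times at which some $D_j$ vanishes. No revenue is earned on $E$. The policy $(1-\epsilon)D+\epsilon x^0$ loses $O(\epsilon)$ outside $E$. If $E$ had positive measure, it would gain at least a constant times $\epsilon^{1/r}$ on $E$. Hence $D>0$ almost everywhere, and $x(t)>0$ for $t<1$.

We now use $u=\tau D/x=-(\log x)'$ as the control. Every positive locally integrable function $u(s)$ defines a policy in the enlarged class, its revenue is $\int_0^\infty e^{-s}\sum_iR_i\,ds$, and
\begin{equation}\label{logR}
\log R=\log k+M\log x+B\log u+sB1_n .
\end{equation}
Define the average revenue rate over the rest of the season, and three vectors derived from it:
\begin{equation}\label{defw}
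w(s)=\int_0^\infty e^{-\theta}R(s+\theta)\,d\theta,\qquad q=M^Tw,\qquad \phi=\beta/q,\qquad m=\phi R .
\end{equation}
Replace $u_j$ by $(1+\epsilon\psi)u_j$, where $\psi$ is bounded and has compact support. This multiplies $R_i(s)$ by $(1+\epsilon\psi)^{B_{ij}}\exp(-\epsilon M_{ij}\int_0^su_j\psi)$. Differentiating at $\epsilon=0$ and changing the order of integration, we get $\int e^{-s}\psi\,((B^TR)_j-u_jq_j)\,ds=0$. Thus
\begin{equation}\label{foc}
u=B^TR/q .
\end{equation}
Put $\zeta(R)=\log R-B\log(B^TR)$. Equations (\ref{logR}) and (\ref{foc}) give
\begin{equation}\label{kappa}
\kappa:=\zeta(R)+B\log q=\log k+M\log x+sB1_n .
\end{equation}
The Jacobian matrix of $\log R\mapsto\zeta$ is $1-BP$, where $P=[B^TR]^{-1}B^T[R]$ is stochastic. The row sums of $BP$ are $1-h_i<1$, so this map is the identity minus a contraction and is a diffeomorphism of $\mathbb R^n$. Hence (\ref{kappa}) shows that $R$ is continuous, and then by induction that all our functions are smooth. From $w'=w-R$ we get $(\log q)'=1_n-u-m$. Differentiating (\ref{kappa}) now gives $\zeta'=Bm-\beta u$, that is,
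\begin{equation}\label{system}
\zeta(R)'=\cA(w)R,\qquad w'=w-R,\qquad\text{where }\ \cA(w)=M[\phi]-[\phi]M^T .
\end{equation}
The matrix $\cA$ is antisymmetric and $\ip{R}{\zeta'}=\ip{h}{R'}$. Consequently
\begin{equation}\label{inv}
\ip{h}{R}=\ip{h}{w}=H
\end{equation}
is constant. Since $h=-\Gamma^{-1}1_n$, this is the invariant of \cite[Corollary 2]{KW}. It implies that $B^TR$, $q$ and $u$ stay between positive constants. In particular $x\to0$, so every maximizer in the enlarged class is admissible in (\ref{problem}). This proves the first part of

\begin{theorem}\label{first}
\
\begin{itemize}
\item[(i)] An optimal markdown exists. Every optimal markdown is smooth for $t<1$ and satisfies (\ref{foc})--(\ref{inv}).
\item[(ii)] Under (C) it is unique. Moreover, every positive solution of (\ref{system}) on $[0,\infty)$ that has bounded $w$ and satisfies (\ref{kappa}) at $s=0$ describes the optimal markdown.
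\end{itemize}
\end{theorem}
\begin{proof}
Uniqueness in (ii) follows from strict concavity of $L=\sum_iR_i$. Given a solution, define $u$ by (\ref{foc}) and $x$ by $(\log x)'=-u$. The two sides of (\ref{kappa}) have the same derivative. So (\ref{logR}) holds for all $s$, and $R$ is the revenue rate of this policy. For $\lambda=\tau q/x$ we have $\partial L/\partial D=B^TR/D=\lambda$. Also $(\log\lambda)'=-m$, whence $d\lambda/dt=-\beta R/x=-\partial L/\partial x$. By concavity, any other policy satisfies
\[
L(\tilde x,\tilde D)-L(x,D)\le-\frac{d}{dt}\ip{\lambda}{\tilde x-x}.
\]
The integral of the right side over $[0,t]$ is at most $\ip{\lambda(t)}{x(t)}=\tau\sum_iq_i$, which tends to zero as $t\to1$.
\end{proof}

We shall also use the following consequence of (\ref{system}):
\begin{equation}\label{z}
z'=Mm-\beta,\qquad\text{where }\ z=\zeta(R)-\beta\log q .
\end{equation}
The system (\ref{system}) is unchanged when $R$ and $w$ are multiplied by the same constant, so in studying it we may take $H=1$. It can be written as
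\begin{equation}\label{F}
R'=R\,F,\qquad w'=w-R,\qquad F=(1-BP)^{-1}\cA(w)R .
\end{equation}
This is a smooth vector field near the compact set
\[
X=\{(R,w):\ R,w\ge0,\ \ip hR=\ip hw=1\}
\]
in its $(2n-2)$-dimensional affine hull. The support of $R$ is constant along each solution, and (\ref{system}) and (\ref{z}) remain valid for the coordinates in this support.

\begin{corollary}\label{limit}
Suppose that $R$ converges along an optimal markdown, and let $m$ denote the limit of $m(s)$.
\begin{itemize}
\item[(i)] The support of $m$ is the set of survivors, and $(Mm)_i\le\beta_i$ for all $i$, with equality for survivors.
\item[(ii)] $(\log p)'\to-\mu$, where $\mu=(1-B)m$. In particular $p_i=\tau^{\mu_i+o(1)}$.
\end{itemize}
\end{corollary}
\begin{proof}
By (\ref{defw}), $w$ has the same limit as $R$. Since $z-\log R$ is bounded, (\ref{z}) gives $s^{-1}\log R\to Mm-\beta$, and (i) follows. The limit of $(R,w)$ is a rest point of (\ref{F}), so $u'\to0$ and $u\to1_n-m$. Hence $(\log D)'=(\log u)'+1_n-u\to m$ and $(\log p)'\to\Gamma^{-1}m=-\mu$.
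\end{proof}

\begin{remark}
Part (i) says that $m/\sum_im_i$ is a symmetric Nash equilibrium of the game with payoff matrix $[\beta]^{-1}M$. This parallels the ``folk theorem'' of evolutionary game theory \cite{HS}.
\end{remark}

\begin{remark}\label{closed}
If $R$ is constant, then $m>0$, $Mm=\beta$, $p=p(0)\tau^{\mu}$ and $I=I_0\tau^{1_n-\mu}$. This is the closed form solution of \cite{KW}. Conversely, let $M$ be nonsingular and $m=M^{-1}\beta>0$. The equation $m\,(M^TR)=\beta R$ says that $\beta R$ is a stationary vector of the positive stochastic matrix $[\beta]^{-1}M[m]$. So it determines a positive rest point up to scale, and then (\ref{kappa}) determines a curve of initial inventories. Under (C), Theorem \ref{first} shows that the closed form solution is globally optimal on this curve.
\end{remark}

\section{One survivor versus many}

\begin{theorem}\label{main}
Assume (A) and (S), and fix the base demands.
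\begin{itemize}
\item[(i)] Along every optimal markdown $R$ converges at the deadline. If $K$ is the set of survivors, the limit is proportional to $\delta m$, where $m$ is supported in $K$ and solves $(Mm)_i=\beta_i$ for $i\in K$.
\item[(ii)] The initial inventories that admit an optimal markdown with survivor set $K$ form a set of Hausdorff dimension at most $n-|K|+1$. If all items survive, then $R$ is constant during the whole season.
\item[(iii)] For almost every $I_0$, every optimal markdown has exactly one survivor $j$. With $m_j=\beta_j/M_{jj}$,
\[
p_j=\tau^{(1-B_{jj})m_j+o(1)},\qquad p_i=\tau^{-B_{ij}m_j+o(1)}\quad(i\ne j).
\]
Near the deadline $p_j$ decreases to zero and every other price increases to infinity.
\end{itemize}
\end{theorem}

The proof uses three lemmas. The first is a test for instability and does not require symmetry.

\begin{lemma}\label{unstable}
Let $(R,R)\in X$ be a rest point of (\ref{F}) and let $K=\supp R$. At this point put
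\[
\cS=\tfrac12\bigl(M[\phi]+[\phi]M^T\bigr)-M[m/q]M^T .
\]
Suppose that $\ip{v}{\cS v}>0$ for every real $v\ne0$ supported in $K$ with $\ip hv=0$. Then the points of $X$ whose orbits tend to this rest point lie in a countable union of $C^1$ manifolds of dimension at most $n-|K|$. If $|K|=n$, only the constant orbit tends to it.
\end{lemma}
\begin{proof}
The face $R_i=w_i=0$ ($i\notin K$) is locally invariant, so the linearization is block triangular. The coordinates $(R_i,w_i)$ with $i\notin K$ contribute the eigenvalues $F_i$ and $1$.

On the face, restrict all matrices to the rows and columns in $K$. The derivative of $\zeta$ with respect to $R$ is the symmetric matrix $Z=[R]^{-1}-B[B^TR]^{-1}B^T$. By the Cauchy--Schwarz inequality,
\[
(B^Tv)_j^2\le(B^TR)_j\sum_{i\in K}B_{ij}v_i^2/R_i .
\]
Hence $\ip v{Zv}\ge\sum_{i\in K}h_iv_i^2/R_i$, and $Z$ is positive definite. The derivative of $\cA(w)R$ with respect to $w$ is $[\phi]M^T-M[m/q]M^T=\cS-\cA/2$. An eigenvector with eigenvalue $\nu$ has the form $(dR,dw)=((1-\nu)v,v)$, where $v\ne0$ is complex, $\ip hv=0$ and
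\begin{equation}\label{pencil}
\nu(1-\nu)Zv=(\tfrac12-\nu)\cA v+\cS v .
\end{equation}
Normalize $v^*Zv=1$. By antisymmetry $v^*\cA v=2\mathrm{i}\theta$ with $\theta$ real. Multiplying (\ref{pencil}) by $v^*$ gives
\[
(\nu-\tfrac12-\mathrm{i}\theta)^2=\tfrac14-\theta^2-v^*\cS v<\tfrac14 ,
\]
so $\operatorname{Re}\nu>0$.

Thus at most $n-|K|$ eigenvalues have nonpositive real part. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, all forward orbits that stay close enough to the rest point lie in a $C^1$ disc whose dimension is the number of such eigenvalues. It remains to take the preimages of this disc under integer times of the flow. For $|K|=n$ the disc is the rest point itself.
\end{proof}

For the rest of the proof assume (S) and put
\[
b=\delta\beta,\qquad \hat R=R/\delta,\qquad \hat w=w/\delta .
\]
Then
\begin{equation}\label{sym}
q=N\hat w,\qquad m=\frac{b\hat R}{N\hat w},\qquad(\delta z)'=Nm-b .
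\end{equation}

\begin{lemma}\label{CS}
Let $\omega\ge0$ have nonempty support $J$, and let $y$ be a real vector supported in $J$. Then for $j\in J$
\begin{equation}\label{cs}
\frac{(Ny)_j^2}{(N\omega)_j}\le\sum_{l:\,v_{lj}>0}v_{lj}\,\frac{\ip{v_l}{y}^2}{\ip{v_l}{\omega}} .
\end{equation}
If equality holds for all $j\in J$, then $y$ is a multiple of $\omega$.
\end{lemma}
\begin{proof}
Since $(Ny)_j=\sum_lv_{lj}\ip{v_l}y$, this is the Cauchy--Schwarz inequality. Equality means that $\ip{v_l}y/\ip{v_l}\omega$ has the same value $c_j$ for all $l$ with $v_{lj}>0$. As $N_{ij}>0$, any two indices $i,j\in J$ share such an $l$, so all $c_j$ equal one number $c$. Then $\ip{v_l}{y-c\omega}=0$ for every $l$, including those for which $v_l$ vanishes on $J$. Hence $N(y-c\omega)=0$ and $y=c\omega$.
\end{proof}

For a nonempty set of items $K$, let $\pi^K$ be the unique maximizer of
\[
\Pi(\pi)=2\ip b\pi-\ip\pi{N\pi}
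\]
over the vectors $\pi\ge0$ supported in $K$. It is nonzero because $b>0$. The optimality conditions for $\pi=\pi^K$ are
\begin{equation}\label{kkt}
(N\pi)_j\ge b_j\quad(j\in K),\qquad(N\pi)_j=b_j\quad(j\in\supp\pi).
\end{equation}
Let $E^K$ be the point of $X$ at which $R=w$ is proportional to $\delta\pi^K$.

A \emph{complete orbit} is a solution of (\ref{F}) that stays in $X$ for all real $s$. On such an orbit $w$ is bounded, so it is given by the integral (\ref{defw}). Hence $R$ and $w$ have the same constant support, which we call the support of the orbit.

\begin{lemma}\label{lyap}
A complete orbit with support $K$ tends to $E^K$ as $s\to-\infty$. If in addition $R_i$ and $w_i$ are bounded away from zero for $s\ge0$ and $i\in\supp\pi^K$, then the orbit is constant.
\end{lemma}
\begin{proof}
Write $\pi=\pi^K$ and define
\begin{equation}\label{Psi}
\Psi=\sum_i\pi_i\delta_iz_i+\sum_l\ip{v_l}\pi^2\log\ip{v_l}{\hat w},
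\end{equation}
omitting the terms with zero coefficient. This is a continuous function from $X$ to $[-\infty,\infty)$, and each of its terms is bounded above. Where it is finite, $R_i>0$ for all $i\in\supp\pi$.

Consider a complete orbit whose support $J$ satisfies $\supp\pi\subseteq J\subseteq K$. By (\ref{sym}) and $\hat w'=\hat w-\hat R$,
\[
\Psi'=\ip{N\pi}m-\ip\pi b+\sum_l\ip{v_l}\pi^2\Bigl(1-\frac{\ip{v_l}{\hat R}}{\ip{v_l}{\hat w}}\Bigr).
\]
The constants cancel, because $\sum_l\ip{v_l}\pi^2=\ip\pi{N\pi}=\ip\pi b$ by (\ref{kkt}). Therefore
\begin{equation}
\Psi'=\sum_{j\in J}\hat R_j\Bigl(\frac{b_j(N\pi)_j}{(N\hat w)_j}-\sum_{l:\,v_{lj}>0}v_{lj}\frac{\ip{v_l}\pi^2}{\ip{v_l}{\hat w}}\Bigr)\le0 ,
\end{equation}
where we used $b_j\le(N\pi)_j$ and Lemma \ref{CS}. If $\Psi$ is constant along such an orbit, the equality case of that lemma makes $\hat w$ proportional to $\pi$ at all times. Then $w$ is constant, $R=w-w'=w$, and the orbit is the point $E^K$.

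Along the given orbit $\Psi$ is finite, nonincreasing and bounded above. So it has a finite limit as $s\to-\infty$. The backward limit set consists of complete orbits on which $\Psi$ equals this limit, and their supports lie between $\supp\pi$ and $K$. Hence this set is $\{E^K\}$.

Under the additional hypothesis $\Psi$ is also bounded below, and the same argument shows that the orbit tends to $E^K$ as $s\to+\infty$. The monotone function $\Psi$ then has equal limits at both ends. So it is constant, and so is the orbit.
\end{proof}

\begin{remark}
The first sum in (\ref{Psi}) is an analogue of Volterra's logarithmic Lyapunov function (see \cite{HS}). The second compensates exactly for the difference between the current revenue $R$ and its future average $w$. The estimate is close in spirit to the comparison of principal eigenvalues with time averages in \cite{HSV}. The first step of the next proof is the Butler--McGehee argument from persistence theory \cite{FW}.
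\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $\Omega\subseteq X$ be the forward limit set of an optimal markdown, normalized by $H=1$. It is a nonempty compact union of complete orbits. Among their supports choose $J$ with the largest value of $\Pi(\pi^J)$, and write $\pi=\pi^J$ and $E=E^J$. By Lemma \ref{lyap}, $E$ is the limit of an orbit in $\Omega$. So it is a rest point and belongs to $\Omega$.

Suppose that $\Omega\ne\{E\}$. Choose a closed ball $U$ about $E$ that does not contain $\Omega$, and on which $R_i,w_i>0$ for all $i\in\supp\pi$. The markdown leaves $U$ at arbitrarily late times, and it tends to $E$ along some sequence $s_\nu\to\infty$. Let $\bar s_\nu$ be the last time before $s_\nu$ at which it is on the boundary of $U$. Then $\bar s_\nu\to\infty$, and $s_\nu-\bar s_\nu\to\infty$ because $E$ is a rest point. Passing to a limit, we obtain a complete orbit in $\Omega$ that is on the boundary of $U$ at $s=0$ and stays in $U$ for $s\ge0$.

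The support $J'$ of this orbit contains $\supp\pi$, so $\pi$ is feasible in the problem that defines $\pi^{J'}$. By the choice of $J$ and the uniqueness of the maximizer, $\pi^{J'}=\pi$. The second part of Lemma \ref{lyap} now says that the orbit is the point $E$, which is a contradiction.

Thus the markdown converges to $E$, and the survivor set is $K=\supp\pi$. By (\ref{sym}) and (\ref{kkt}) the limit of $m$ is $\pi$. This proves (i).

(ii) We check the hypothesis of Lemma \ref{unstable} at $E$. Rescaling $(R,w)$ multiplies $\cS$ by a positive constant, so we may take $\hat R=\hat w=\pi$. Then $q_j=b_j$ and $\phi_j=1/\delta_j$ for $j\in K$. For $v=\delta y$ supported in $K$ we get
\[
\ip v{\cS v}=\ip y{Ny}-\sum_{j\in K}\pi_j\frac{(Ny)_j^2}{(N\pi)_j}.
\]
Multiply (\ref{cs}) with $\omega=\pi$ by $\pi_j$ and sum over $j\in K$. The right side becomes $\sum_l\ip{v_l}y^2=\ip y{Ny}$. So $\ip v{\cS v}\ge0$, with equality only for multiples of $\delta\pi$. No nonzero multiple of $\delta\pi$ is orthogonal to $h$, so Lemma \ref{unstable} applies.

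The normalized initial points $(R(0),w(0))/H$ of the markdowns with survivor set $K$ therefore lie in a countable union of manifolds of dimension at most $n-|K|$. For $|K|=n$ the orbit is constant. Since $M$ is nonsingular, (\ref{kappa}) expresses $I_0$ as a smooth function of the normalized initial point and the number $H$. This proves (ii).

(iii) By (ii), the initial inventories that admit two or more survivors form a set of Lebesgue measure zero. For a single survivor $j$ we have $m=(\beta_j/M_{jj})e_j$. Corollary \ref{limit}(ii) gives the exponents and the eventual signs of the derivatives of the prices.
\end{proof}

\begin{remark}\label{sharp}
Symmetry alone is not enough. Suppose that (C) holds, that $N$ is symmetric and nonsingular with a negative eigenvalue, and that $m=M^{-1}\beta>0$. At the rest point $R=\delta m$ we have $\cA=0$, $\cS R=0$ and $ZR=h$. The formula for $\ip v{\cS v}$ above shows that $\cS$ has a negative direction. So $\cS v=cZv$ for some $c<0$ and some $v\ne0$ orthogonal to $h$, and (\ref{pencil}) has a root $\nu<0$. By Theorem \ref{first}(ii), the stable manifold then yields nonconstant optimal markdowns in which all items survive.
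\end{remark}

\section{Examples}

\subsection{Interchangeable items}

Theorem \ref{main} does not say which item survives. For interchangeable items, any advantage in initial inventory decides the matter.

\begin{proposition}
Suppose that all items have the same base demand, inventory effect and own elasticity, that all cross-elasticities are equal, and that $a=M_{11}-M_{12}>0$. If item $1$ has a strictly larger initial inventory than every other item, then it is the only survivor in every optimal markdown.
\end{proposition}
\begin{proof}
Here $M=a\cdot1+M_{12}1_n1_n^T$, so (S) holds. By (\ref{kappa}), $\kappa_1-\kappa_j=a\log(x_1/x_j)$. Swapping items $1$ and $j\ne1$ maps solutions of (\ref{F}) to solutions. If the swap fixed $(R(s),w(s))$ for one $s$, it would fix it for all $s$, and we would have $x_1^0=x_j^0$. So the swap fixes no point of our orbit.

Suppose that $x_1(s_0)=x_j(s_0)$ for some $s_0>0$. Swapping the two items from $s_0$ on gives another optimal markdown. Before $s_0$ the two markdowns have the same $R$ and $u$, hence the same $q$ and $w$. Both solve (\ref{F}), so they coincide, and the swap fixes the orbit after $s_0$. This is impossible. Hence $\kappa_1>\kappa_j$ for all $s$ and all $j\ne1$. Since $\kappa-\log R=-B\log u$ is bounded, item $1$ survives.

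Let $K$ be the survivor set. The limit point is fixed by all permutations of $K$. At this point $PF=0$, so $F=Mm-\beta$, and $F_i=-am_1<0$ for $i\notin K$. By the proof of Lemma \ref{unstable} the point is hyperbolic, and its unstable subspace is given by $dR_i=0$ for $i\notin K$. Its local stable manifold is therefore a graph over the coordinates $R_i$, $i\notin K$. If $K$ contained some $j\ne1$, the orbit and its image under the swap would eventually lie on this graph over the same points. They would coincide, which is again impossible.
\end{proof}

\subsection{Three items that never settle}

The next example borrows the cyclic pattern of May and Leonard \cite{ML}. Take equal base demands, $\alpha_i=1/11$ and
\[
\Gamma=-\frac5{597}\begin{pmatrix}141&21&37\\37&141&21\\21&37&141\end{pmatrix},\qquad\text{so that}\qquad M=\frac1{40}\begin{pmatrix}8&3&9\\9&8&3\\3&9&8\end{pmatrix}.
\]
The own elasticities are about $-1.18$, and the cross-elasticities are about $-0.18$ and $-0.31$. We have $\beta_i=1/10$ and $h_i=3/5$, so (A) and (C) hold.

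\begin{proposition}
In this model, unless the three initial inventories are equal, the revenue rate vector of the unique optimal markdown has no limit at the deadline.
\end{proposition}
\begin{proof}
Suppose that a limit exists, and let $m\ne0$ be as in Corollary \ref{limit}. If $m_3=0$, then $(Mm)_2-(Mm)_1=(m_1+5m_2)/40>0$. So $(Mm)_1<\beta_1$ and $m_1=0$. By cyclic symmetry one zero coordinate forces $m=0$. Hence $m>0$, which gives $m=M^{-1}\beta=1_n/5$. By Remark \ref{closed} the limit of $R$ is a multiple of $1_n$.

At $R=w=1_n$ we have $q=1_n/2$ and $\phi=1_n/5$, so
\[
\cS=\tfrac1{10}(M+M^T)-\tfrac25MM^T .
\]
On vectors orthogonal to $1_n$, the matrix $M+M^T$ acts as $1/10$ and $MM^T$ acts as $31/1600$. So $\cS$ acts as $9/4000>0$. By Lemma \ref{unstable} the orbit is constant, and by (\ref{kappa}) the initial inventories are equal.
\end{proof}

The symmetric part of this $M$ satisfies (S), so the failure of convergence is due to the asymmetry.

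\subsection{Arbitrary replicator dynamics}

Let $G$ be any real $n\times n$ matrix. Let $\Phi_\theta$ be the flow on the probability simplex of the replicator equation (see \cite{HS})
\begin{equation}\label{rep}
\frac{dy_i}{d\theta}=y_i\bigl((Gy)_i-\ip y{Gy}\bigr).
\end{equation}
Define a demand model by
\[
\beta=\epsilon1_n,\qquad M=2\epsilon\,(1_n1_n^T+\epsilon G),\qquad \Gamma=-\bigl(1-M+[\beta]\bigr)^{-1}.
\]
For small $\epsilon>0$ it satisfies (A) and (C), and $\Gamma=-1+O(\epsilon)$.

\begin{theorem}
For every $\Theta>0$ there is a constant $c=c(G,\Theta)$ such that the following holds for all small $\epsilon$. For any base demands and initial inventories, the optimal revenue shares $y=R/\sum_iR_i$ satisfy
\[
\bigl|y(s+\theta/\epsilon^2)-\Phi_\theta(y(s))\bigr|\le c\epsilon\qquad\text{for all }s\ge0,\ 0\le\theta\le\Theta .
\]
Every point of the simplex is within $c\epsilon$ of $y(0)$ for suitable base demands and initial inventories.
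\end{theorem}
\begin{proof}
Normalize $H=1$. The implied constants below depend only on $G$. Since $h=1_n+O(\epsilon)$, both $\sum_iR_i$ and $\sum_iw_i$ equal $1+O(\epsilon)$ by (\ref{inv}). Hence $q=2\epsilon(1_n+O(\epsilon))$ and $m=y/2+O(\epsilon)$, and the coordinates of $B^TR/\epsilon$ lie between positive constants. For $\tilde z=z+(\log\epsilon)M1_n$ this gives
\[
\tilde z=\log R-B\log(B^TR/\epsilon)-\beta\log(q/\epsilon)=\log R+O(\epsilon).
\]
By (\ref{z}), $\tilde z'=g(s)1_n+\epsilon^2(Gy+O(\epsilon))$ for a scalar function $g$. So the vector $\tilde y=e^{\tilde z}/\sum_ie^{\tilde z_i}$ equals $y+O(\epsilon)$, and in the time $\theta=\epsilon^2s$ it satisfies (\ref{rep}) with an error $O(\epsilon)$. Gronwall's inequality proves the first statement.

The coordinates of $u$ lie between positive constants. So, without the normalization, (\ref{logR}) gives $\log R(0)=\log k+M\log x^0+O(\epsilon)$. The positive vectors $k$ and $x^0$ can be chosen freely, which proves the second statement.
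\end{proof}

\subsection{Concrete numerical example}

Take the two-item example of \cite{KW} with the sign of the cross-elasticity reversed:
\[
\alpha=\begin{pmatrix}0.5\\0.3\end{pmatrix},\qquad\Gamma=\begin{pmatrix}-2&-0.25\\-0.25&-1.5\end{pmatrix},\qquad B=\frac1{47}\begin{pmatrix}23&4\\4&15\end{pmatrix}.
\]
Assumption (A) and Lemma \ref{suff}(i) hold. Theorem \ref{main} leaves three possibilities for the exponents in $p=\tau^{\mu+o(1)}$:
\[
\begin{array}{ccc}
\text{survivors}&m&\mu\\ \hline
\{1,2\}&(9/14,\ 1/2)&(2/7,\ 2/7)\\
\{1\}&(47/70,\ 0)&(12/35,\ -2/35)\\
\{2\}&(0,\ 47/82)&(-2/41,\ 16/41)
\end{array}
\]
The first line is the closed form solution, and it can occur only on one curve of initial inventories. For every other initial inventory one of the two prices eventually rises without bound. The negative exponents are small, so this rise is slow.

\section{In Conclusion: Beyond Complete Positivity}

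The conservation law of \cite{KW} fixes a weighted total of the revenue rates, and the system (\ref{system}) describes how the items exchange it. Under (A) and (S) the exchange ends, for almost every initial inventory, with one item holding all of it. A business rule that forbids price increases therefore excludes every optimal markdown for almost every initial inventory.

For $n\le4$ and symmetrizable $\Gamma$, condition (S) is just positive definiteness of $N$, which cannot be dropped by Remark \ref{sharp}. We do not know whether positive definiteness suffices for $n\ge5$, since the function (\ref{Psi}) uses a nonnegative factorization of $N$. We also leave open the case of cross-inventory effects, and the case of an asymmetric $\Gamma$ that satisfies the dominance condition of Lemma \ref{suff}(i).

\end{document}
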